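# A Short Proof of the Learning Rate for the Kernel-Regularized Neumann Boundary Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ran and Sheng on the learning rate of kernel-regularized regression with Neumann boundary data on the unit ball. The proof expands the empirical objective once and applies Markov's inequality once. It needs no auxiliary noise-free estimator, integral operator or exponential inequality. The resulting bound has explicit constants, and it shows that both logarithmic terms of the original estimate can be deleted.

## Keywords

Neumann Boundary Data, Kernel-Regularized Regression, Reproducing Kernel Hilbert Space, Learning Rate, $K$-Functional

## 1. Introduction

Reproducing kernels are a standard tool for solving boundary value problems from scattered data (see e.g. [1]). Since a smooth kernel reproduces derivatives as well as values [2], such problems can also be treated by regularized learning, as was done for the Dirichlet problem in [3]. Ran and Sheng [4] considered the problem

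$$
\begin{cases} f=f^*, & \text{in } B^d,\\ \partial_n f=g, & \text{on } S^{d-1},\end{cases} \tag{1}
$$

where $B^d$ is the closed unit ball of $\mathbb R^d$, $S^{d-1}$ is its boundary and $\partial_n$ is the outward normal derivative. Their estimator $f_{z,\lambda}$ is built from $m$ noisy values of $f^*\in C(B^d)$ and $l\sim m$ values of a square integrable function $g$. Their main result (Theorem 2.1 of [4]) states that, with confidence $1-\delta$,

$$
\mathcal E(f_{z,\lambda})=O\left(\frac{\sigma}{\lambda\sqrt{m\delta}}+\left(\frac{\sqrt D}{\lambda^{3/2}\sqrt m}+\frac{\|f^*\|_{C(B^d)}}{\lambda\sqrt m}\right)\log\frac4\delta+\frac{\sqrt D}{\lambda\sqrt{l\delta}}+\sqrt D\right). \tag{2}
$$

Here $\mathcal E$ is the sum of the interior and boundary $L^2$ errors, $\sigma^2$ is the noise variance, $\lambda$ is the regularization parameter, and $D$ is the $K$-functional written $K(f^*,g,\lambda)$ in [4].

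Estimators of this form have recently been analyzed by operator methods. The rates in [5] assume bounded data and a source condition, and those in [6] assume bounded data and a target in the hypothesis space. Estimate (2) makes none of these assumptions, and the only proof of it known to us is the original one.

That proof estimates the noise, the interior sampling and the boundary sampling separately. We observe that together they form one random vector of mean zero, whose variance is controlled by $\sigma^2$ and $D$. This vector is half the gradient of the empirical objective at the population minimizer.

The use of this gradient is a known device for a single sample of function values. It appears in Zhang [7], and in Theorem 10 of Christmann and Steinwart [8], where further sources are given. Smale and Zhou [9] use it for the square loss, and they bound the second moment of its summands by the risk, as we do. Our contribution is to apply the device to both samples of (1) at once, in a form that requires only the expansion of squares.

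Section 2 gives the setting, states the theorem and compares the proofs. Section 3 contains the one lemma we need, and Section 4 contains the proofs. The appendices treat two variants of the hypotheses and are not used in the main argument.

We write $A=O(B)$ when $A\le CB$ with $C$ independent of $m,l,\lambda,\delta,\sigma,f^*$ and $g$. The notation $l\sim m$ means $c_1\le l/m\le c_2$ for fixed $c_1,c_2>0$.

## 2. The Regularized Algorithm and Its Error

### 2.1. Notions on the Hypothesis Space

Fix $\mu>-1$, let $\omega$ be the surface measure, and give the polynomials the inner product

$$
\int_{B^d}p\,q\,(1-|x|^2)^\mu\,dx+\int_{S^{d-1}}\partial_np\,\partial_nq\,d\omega. \tag{3}
$$

Let $P_j(x,y)$ be the reproducing kernel of the space of orthogonal polynomials of degree $j$. The kernel of [4] is

$$
K(x,y)=\sum_{j\ge0}\lambda_jP_j(x,y),\qquad \lambda_j>0,\qquad \sum_{j\ge 0}\lambda_j\sup_{x\in B^d}P_j(x,x)<\infty .
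$$

Let $(H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be its reproducing kernel Hilbert space and put $K_x=K(x,\cdot)$, so that $f(x)=\langle f,K_x\rangle$ for $f\in H$. Since $K$ is continuous, $x\mapsto K_x$ is continuous and $H$ is separable.

**Assumption A.** $K\in C^{(1)}(B^d\times B^d)$, in the sense that $\partial_x^\alpha\partial_y^\beta K$ exists and is continuous for $|\alpha|,|\beta|\le1$.

These mixed derivatives are the ones used in [4], in formula (12) and in the proof of Lemma 3.3 there. Appendix 2 shows that our result does not depend on this reading of $C^{(1)}$. Assumption B of [4], a further summability condition on the $\lambda_j$, will not be needed.

**Proposition 2.1.** *Under Assumption A, there is a bounded Borel map $x\mapsto N_x$ from $S^{d-1}$ to $H$ such that $\partial_nf(x)=\langle f,N_x\rangle$ for all $f\in H$.*

This fact is standard (compare [2] and Section 4.3 of [10]). For completeness we include the usual proof in Section 4.

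Let $\rho_{B^d}$ and $\rho_{S^{d-1}}$ be Borel probability measures on the ball and the sphere, with $L^2$ norms $\|\cdot\|_B$ and $\|\cdot\|_S$. Put

$$
k=\sup_{x\in B^d}\|K_x\|+\sup_{x\in S^{d-1}}\|N_x\|.
$$

The Cauchy–Schwarz inequality gives

$$
\|h\|_B+\|\partial_nh\|_S\le k\|h\|,\qquad h\in H. \tag{4}
$$

### 2.2. The Learning Algorithm

Let $(x_i,y_i)$, $1\le i\le m$, be i.i.d., where $x_i$ has law $\rho_{B^d}$ and

$$
y_i=f^*(x_i)+\eta_i,\qquad E(\eta_i\mid x_i)=0,\qquad E\eta_i^2=\sigma^2<\infty .
$$

Let $u_1,\dots,u_l$ be i.i.d. with law $\rho_{S^{d-1}}$. For $\lambda>0$ and $f\in H$, define

$$
\begin{aligned}
J_z(f)&=\frac1m\sum_{i=1}^m\big(f(x_i)-y_i\big)^2+\frac1l\sum_{j=1}^l\big(\partial_nf(u_j)-g(u_j)\big)^2+\lambda\|f\|^2,\\
J(f)&=\|f-f^*\|_B^2+\|\partial_nf-g\|_S^2+\lambda\|f\|^2 .
\end{aligned}
$$

Since the noise is conditionally centered, every fixed $f\in H$ satisfies

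$$
E\big(f(x_i)-y_i\big)^2=\|f-f^*\|_B^2+\sigma^2,\qquad EJ_z(f)=J(f)+\sigma^2. \tag{5}
$$

Each of $J_z$ and $J$ has the form $a(f,f)-2b(f)+c$, where $a$ is an equivalent inner product on $H$ and $b$ is a bounded linear functional. Each therefore has a unique minimizer, the Riesz representer of $b$ with respect to $a$.

The minimizer $f_{z,\lambda}$ of $J_z$ is the estimator (17) of [4], whose definition includes the condition $l\sim m$. We write $f_\lambda$ for the minimizer of $J$, and set

$$
D=J(f_\lambda)=\min_{f\in H}J(f),\qquad \mathcal E(f)=\|f-f^*\|_B+\|\partial_nf-g\|_S .
$$

### 2.3. Learning Rates

**Theorem 2.1.** *Suppose that Assumption A holds, $f^*\in L^2(\rho_{B^d})$ and $g\in L^2(\rho_{S^{d-1}})$. For all $m,l\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E(f_{z,\lambda})\le\sqrt{2D}+\frac{2k^2}{\lambda\sqrt\delta}\left(\sqrt{\frac{\sigma^2+D}{m}}+\sqrt{\frac Dl}\right). \tag{6}
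$$

*In particular, if $l\le c_2m$, then with the same probability*

$$
\mathcal E(f_{z,\lambda})\le\frac{2k^2\sigma}{\lambda\sqrt{m\delta}}+\frac{2k^2(1+\sqrt{c_2})\sqrt D}{\lambda\sqrt{l\delta}}+\sqrt{2D}. \tag{7}
$$

Inequality (7) is (2) with its two nonnegative logarithmic terms deleted. It therefore contains Theorem 2.1 of [4] for the whole range of $\lambda$ and $\delta$. The following consequence is immediate.

**Corollary 2.1.** *Let $l\sim m$, and choose $\lambda=\lambda(m)$ so that $D\to0$ and $\lambda\sqrt m\to\infty$. Then $\mathcal E(f_{z,\lambda})\to0$ in probability.*

The corresponding statement in [4] asks for $\lambda\to0$ with $\lambda^{3/2}\sqrt m\to\infty$.

### 2.4. Further Discussions

1) The proof in [4] inserts a noise-free empirical minimizer between $f_{z,\lambda}$ and $f_\lambda$. It uses three optimality equations, two convexity comparisons and a union of several tail bounds, two of which come from an exponential inequality in Hilbert space. Below, the equations and comparisons are replaced by the single identity (9), and the tail bounds by one use of Markov's inequality.

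2) Second moments are already used in [4] for the noise and the boundary sample. For the interior sample, however, the residual $f_\lambda-f^*$ is split into $f_\lambda$ and $f^*$, and each is bounded in the uniform norm. This produces the logarithmic terms of (2). We keep the residual whole, and its mean square is at most $D$ by definition.

3) The argument also avoids the main tools of the one-sample proofs, namely the subdifferential representation of $f_\lambda$ in [8] and the integral operators and Bennett inequality in [9]. Unlike [6], it needs no concentration of covariance operators.

## 3. A Lemma

We use the familiar bound for the variance of a sample mean.

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_r$ be i.i.d. random vectors in $H$ with $E\|\xi_1\|^2<\infty$, and let $\bar\xi$ be their average. Then $E\|\bar\xi-E\bar\xi\|^2\le E\|\xi_1\|^2/r$.*

*Proof.* By independence, $E\langle\xi_i-E\xi_i,\xi_j-E\xi_j\rangle=0$ for $i\ne j$. Hence the left side equals $\big(E\|\xi_1\|^2-\|E\xi_1\|^2\big)/r$. ∎

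## 4. Proofs

*Proof of Proposition 2.1.* By Assumption A, the function $q_x(a,b)=\partial_a\partial_b\big[K(ax,bx)\big]$ is continuous in $(x,a,b)\in S^{d-1}\times[0,1]^2$. Fix $x\in S^{d-1}$ and put $v_t=(K_x-K_{(1-t)x})/t$. As $s,t\downarrow0$,

$$
\langle v_s,v_t\rangle=\frac1{st}\int_{1-s}^1\int_{1-t}^1q_x(a,b)\,db\,da\longrightarrow q_x(1,1).
$$

Thus $\|v_s-v_t\|^2\to0$, and $v_t$ converges to some $N_x\in H$. For $f\in H$,

$$
\langle f,N_x\rangle=\lim_{t\downarrow0}\frac{f(x)-f((1-t)x)}{t}=\partial_nf(x).
$$

The map $x\mapsto N_x$ is bounded because $\|N_x\|^2=q_x(1,1)$. It is Borel because it is a pointwise limit of continuous maps. ∎

*Proof of Theorem 2.1.* Put

$$
\xi_i=\big(f_\lambda(x_i)-y_i\big)K_{x_i},\qquad \zeta_j=\big(\partial_nf_\lambda(u_j)-g(u_j)\big)N_{u_j},\qquad G=\bar\xi+\bar\zeta+\lambda f_\lambda,
$$

where bars denote averages. By (5) and $J(f_\lambda)=D$,

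$$
E\|\xi_i\|^2\le k^2(\sigma^2+D),\qquad E\|\zeta_j\|^2\le k^2D. \tag{8}
$$

Expanding the squares gives, for every $h\in H$,

$$
J_z(f_\lambda+h)-J_z(f_\lambda)=2\langle G,h\rangle+\lambda\|h\|^2+\frac1m\sum_{i=1}^mh(x_i)^2+\frac1l\sum_{j=1}^l\big(\partial_nh(u_j)\big)^2. \tag{9}
$$

First take $h=f_{z,\lambda}-f_\lambda$. The left side of (9) is at most $0$, so $\lambda\|h\|^2\le2\|G\|\,\|h\|$. Since $\mathcal E(f_\lambda)^2\le2J(f_\lambda)=2D$, inequality (4) gives

$$
\mathcal E(f_{z,\lambda})\le\mathcal E(f_\lambda)+k\|h\|\le\sqrt{2D}+\frac{2k}{\lambda}\|G\|. \tag{10}
$$

Next take the nonrandom vector $h=-t\,EG$ with $t>0$. By (5), the left side of (9) has expectation $J(f_\lambda+h)-J(f_\lambda)\ge0$. Hence

$$
0\le\big(-2t+(\lambda+k^2)t^2\big)\|EG\|^2,
$$

and a small $t$ forces $EG=0$.

Therefore $G=(\bar\xi-E\bar\xi)+(\bar\zeta-E\bar\zeta)$. By Minkowski's inequality, Lemma 3.1 and (8),

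$$
\big(E\|G\|^2\big)^{1/2}\le k\left(\sqrt{\frac{\sigma^2+D}m}+\sqrt{\frac Dl}\right).
$$

By Markov's inequality, $\|G\|^2\le E\|G\|^2/\delta$ with probability at least $1-\delta$. Substituting in (10) proves (6). If $l\le c_2m$, then $\sqrt{(\sigma^2+D)/m}\le\sigma/\sqrt m+\sqrt{c_2D/l}$, which gives (7). ∎

## Appendices

### Appendix 1. Unbalanced Sample Sizes

The condition $l\sim m$ is a hypothesis of [4]. If it is dropped, estimate (2) still follows from (10) for $f^*\in C(B^d)$, with a constant depending only on $k$.

For this extension we use Hoeffding's inequality in a separable Hilbert space (Theorem 3.5 of [11]). If $X_1,\dots,X_m$ are independent, $EX_i=0$ and $\|X_i\|\le c$, then

$$
P\big(\|\bar X\|\ge t\big)\le2\exp\big(-mt^2/(2c^2)\big),\qquad t>0.
$$

Since $EG=0$, we can write $G=\bar X+G'$, where $X_i$ is $(f_\lambda-f^*)(x_i)K_{x_i}$ minus its mean and

$$
G'=-\frac1m\sum_{i=1}^m\eta_iK_{x_i}+(\bar\zeta-E\bar\zeta).
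$$

From $\lambda\|f_\lambda\|^2\le D$ we get $\|X_i\|\le c:=2k\big(k\sqrt{D/\lambda}+\|f^*\|_{C(B^d)}\big)$. Apply Hoeffding's inequality to $\bar X$, and apply Lemma 3.1 and Markov's inequality to $G'$ as in Section 4. Each of the bounds

$$
\|\bar X\|\le c\sqrt{\frac{2\log(4/\delta)}{m}},\qquad \|G'\|\le k\sqrt{\frac2\delta}\left(\frac\sigma{\sqrt m}+\sqrt{\frac Dl}\right)
$$

then fails with probability at most $\delta/2$. Since $\log(4/\delta)>1$, substituting them in (10) gives (2).

### Appendix 2. The Smoothness Assumption

Assumption A enters only through Proposition 2.1. For the kernels of Section 2.1, that proposition holds whenever the algorithm is defined at all, that is, whenever $\partial_nf(x)$ exists for every $f\in H$ and $x\in S^{d-1}$.

In that case $f\mapsto\partial_nf(x)$ is a pointwise limit of the bounded functionals $\langle\cdot,v_t\rangle$. By the Banach–Steinhaus theorem it is bounded, so it has a representer $N_x$. The map $x\mapsto N_x$ is weakly Borel, and hence Borel because $H$ is separable.

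The inner product (3) is invariant under every orthogonal transformation $U$ of $\mathbb R^d$. Thus $K(Ux,Uy)=K(x,y)$, and $f\mapsto f\circ U$ is an isometry of $H$ onto itself. Since $\partial_n(f\circ U)(x)=\partial_nf(Ux)$, we obtain $\|N_{Ux}\|=\|N_x\|$. So $\|N_x\|$ is constant on the sphere, and in particular bounded.
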